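# The exact round-off threshold of a conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Bollen (1979) analysed the conjugate gradient algorithm whose coefficients come from the line search and conjugacy conditions. Ignoring underflow and overflow, he proved that its recursive residuals tend to zero if $106\,\varepsilon(C_1+2C_2+8)\kappa^2<1$. Here $\varepsilon$ is the machine precision, $\kappa$ is the condition number, and $\varepsilon C_1$, $\varepsilon C_2$ bound the normwise errors of matrix-vector products and inner products.

We determine how far this theorem can be improved under the same error bounds. Put $\gamma=\varepsilon C_1\kappa^{3/2}$. If $C_1\ge\max(1,C_2)$, the residuals tend to zero for $\gamma\le 2-K\kappa^{-1/2}$, with $K$ an absolute constant. For $\gamma\ge2$ and $\kappa\ge8$, admissible errors can make the residuals and the iterates grow exponentially on a system of order three, although $\varepsilon\kappa$ may be arbitrarily small.

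For large $\kappa$ and small $\varepsilon(C_1+C_2+1)\kappa$ we also find the worst asymptotic factor per step. To leading order it is $1-(4-2\gamma)/\kappa$ for $\gamma\le4$, and $1+\gamma^2/(4\kappa)$ for $\gamma\ge4$.

In these examples the errors in the matrix-vector products are chosen unfavourably and the other operations are exact. With an independent first direction, and with $\kappa$ and $C_1/(C_2+1)$ large, divergence occurs at nearly the same threshold whatever the other rounding errors are.

*AMS classification:* 65F10, 65G50.

## 1. Introduction

### 1.1. Introduction

Let $A$ be symmetric and positive definite. We consider the variant of the conjugate gradient method [10] for $Ax=b$ that updates its residuals $r_i$ recursively and uses

$$a_i=\frac{(r_i,p_i)}{(p_i,Ap_i)},\qquad b_i=-\frac{(r_{i+1},Ap_i)}{(p_i,Ap_i)} .$$

Following Bollen [2], we call it *cg* if $p_0=r_0$ and *iscg* (independent start) if $p_0$ is arbitrary.

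These coefficients restore orthogonality and conjugacy to the previous direction at every step. Bollen used this to prove a result valid for an unlimited number of steps [2, theorems 4.5 and 4.7]. If

$$106\,\varepsilon(C_1+2C_2+8)\kappa^2<1, \tag{1.1}$$

then the computed $r_i$ tend to zero linearly. His bound for the convergence factor approaches the steepest descent factor $(\kappa-1)/(\kappa+1)$ as $\varepsilon\to0$.

We ask how far (1.1) can be relaxed and how far the factor can be lowered. One might expect that small $\varepsilon\kappa$ suffices for convergence, and that for cg the factor is $1-c/\sqrt\kappa$ once $\varepsilon$ is small enough. Under the error bounds of [2], both expectations are false. Put

$$\gamma=\varepsilon C_1\kappa^{3/2},\qquad \delta=\kappa^{-1/2}+\varepsilon(C_1+C_2+1)\kappa,\qquad 
\Phi=\begin{cases}(2\gamma-4)/\kappa,&\gamma\le4,\\ \gamma^2/(4\kappa),&\gamma\ge4.\end{cases} \tag{1.2}$$

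Let $L^*$ be the supremum of $\limsup_k\|r_k\|^{1/k}$ over all matrices of condition number $\kappa$ and all infinite runs that obey the error bounds of section 1.3. We prove that, if $\delta$ is below an absolute constant, then for both cg and iscg

$$\log L^*=\Phi+O\big(\delta(1+\gamma)^2/\kappa\big). \tag{1.3}$$

Thus the boundary between convergence and divergence lies asymptotically at

$$\varepsilon C_1\kappa^{3/2}=2 .$$

For $C_1=1$ this is $\kappa\approx10^5$ in IEEE single precision and $\kappa\approx7\cdot10^{10}$ in double precision.

The closest earlier work is [2] and its continuations [3], [4]. We have not been able to consult the last two. As we recall them, they contain sufficient conditions of order $\varepsilon\kappa^{3/2}$ for descent methods, so we do not claim the exponent $3/2$ in a sufficient condition. Our contributions are its necessity, the constant 2, and formula (1.3).

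The analyses of Greenbaum [8] and Chen [5] concern a bounded number of steps. Greenbaum's estimate of the attainable accuracy [9] is applied on the premise that the recursive residuals become very small. The question of when they do is raised in [1, section 2.6]. Sinha [15] gives a floating point two-cycle of steepest descent at $\varepsilon\kappa=8$. Our examples need only $\varepsilon C_1\kappa=2/\sqrt\kappa$.

The linear convergence of iscg in exact arithmetic was studied by Crowder and Wolfe [6], Powell [14] and Yuan [16]. Without errors, our examples reduce to orbits with a constant ratio, of the kind found in [6]. Orbits of a scaled orthogonal map are also used for lower bounds on nonquadratic functions in [7] and [12]. Knyazev and Lashuk [11] show that variable preconditioning can reduce conjugate gradients to the steepest descent rate. In their setting the error still decreases.

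### 1.2. Summary

Chapter 2 states the algorithm and constructs spiral orbits for a matrix with a small skew-symmetric error. Chapter 3 analyses one step with all rounding errors present. Chapter 4 combines steps in pairs and proves the upper bound in (1.3).

Chapter 5 shows that cg can enter a spiral, which gives divergence and the lower bound in (1.3). It also shows that a spiral can be followed in machine arithmetic. Chapter 6 compares the result with the gradient method and with other formulas for the coefficients.

### 1.3. Preliminaries on rounding errors

We use the following normwise form of the error bounds in [2, section 1.3]:

$$\|fl(Ax)-Ax\|\le\varepsilon C_1\|A\|\,\|x\|, \tag{1.4}$$

$$|fl((x,y))-(x,y)|\le\varepsilon C_2\|x\|\,\|y\|, \tag{1.5}$$

$$\|fl(z)-z\|\le\varepsilon\|z\|\quad\text{for } z=x\pm y,\ z=ax,\ \text{or a quotient of two numbers}. \tag{1.6}$$

Inequality (1.4) says that $fl(Ax)=(A+E)x$ with $\|E\|\le\varepsilon C_1\|A\|$. As in [2], $E$ need not be symmetric and may change from step to step, and there is no underflow or overflow. We assume throughout that $\varepsilon>0$, $C_1\ge1$ and $C_2\ge0$.

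An *admissible run* is a sequence generated by the algorithm with errors subject to (1.4)–(1.6). Every floating point computation covered by [2] is admissible.

### 1.4. Notations and conventions

The error bounds are invariant under scaling, so we take the extreme eigenvalues of $A$ to be $1$ and $\kappa$. Besides the Euclidean norm we use

$$\|x\|_+=\|A^{1/2}x\|,\qquad \|x\|_-=\|A^{-1/2}x\| .$$

We have $\|x\|_-\le\|x\|\le\|x\|_+$, and neighbouring norms differ by at most a factor $\sqrt\kappa$. The Kantorovich inequality reads

$$\|x\|_+\|x\|_-\le\frac{\kappa+1}{2\sqrt\kappa}\,\|x\|^2. \tag{1.7}$$

We abbreviate

$$\eta=\varepsilon C_1\kappa,\qquad \mu=\eta+\kappa^{-1/2}=\frac{1+\gamma}{\sqrt\kappa},\qquad u=\varepsilon(C_2+1),\qquad v=u\sqrt\kappa .$$

Then $\|E\|\le\eta$ and

$$\eta\le\mu\le\delta,\qquad v\sqrt\kappa\le\delta,\qquad v\le\delta\mu,\qquad \varepsilon\sqrt\kappa\le\eta\kappa^{-1/2}\le\mu^2/4 . \tag{1.8}$$

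With $\varphi(z)=\eta z-z^2$, the number $\Phi$ of (1.2) is

$$\Phi=\max\{\varphi(z): z\ge2/\sqrt\kappa\}. \tag{1.9}$$

The symbol $O(X)$ denotes a number or vector of norm at most an absolute constant times $X$. We write $X\asymp Y$ for positive quantities whose ratio lies between two positive absolute constants. "$\delta$ is small" means that $\delta$ is below a suitable absolute constant. None of these constants depends on the order of $A$ or on the step number.

## 2. The cg and iscg algorithm

### 2.1. The algorithm

Given $x_0$, $r_0$ and $p_0$, step $i$ computes

$$\begin{aligned}
y_i&=Ap_i, & a_i&=(r_i,p_i)/(p_i,y_i),\\
x_{i+1}&=x_i+a_ip_i, & r_{i+1}&=r_i-a_iy_i,\\
b_i&=-(r_{i+1},y_i)/(p_i,y_i), & p_{i+1}&=r_{i+1}+b_ip_i .
\end{aligned}$$

The quantities $y_i$ and $(p_i,y_i)$ are computed once per step. The run stops if $r_i=0$ or $p_i=0$. As in [2], statements about limits refer to runs that do not stop.

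Suppose that only $y_i$ is inexact and that $(p_i,y_i)\ne0$. Then the step has a geometric description:

$$\begin{aligned}&r_{i+1}\text{ is the unique point of } r_i+\mathbb Ry_i \text{ orthogonal to } p_i,\\ &p_{i+1}\text{ is the unique point of } r_{i+1}+\mathbb Rp_i \text{ orthogonal to } y_i .\end{aligned}\tag{2.1}$$

### 2.2. Spiral orbits

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and write $\mathrm j=\sqrt{-1}$. Let $g,\xi>0$ with $g+\xi<2$. Define $\theta\in(0,\pi/2)$ by $2-2\cos\theta=\xi$, and put

$$\omega=e^{\mathrm j\theta},\qquad \beta=\frac g{g+\xi},\qquad h=\Big(\frac{\cos\theta-\beta}{1+\beta}\Big)^{1/2},\qquad m=g(g+\xi-1),$$

$$\sigma=\frac m{2+m}\sqrt{\frac{4-\xi}{\xi}},\qquad \lambda=\frac{2(1+g)(2g+\xi)}{\xi(2+m)},\qquad \hat a=\frac{\xi(2+m)}{2(g+\xi)} . \tag{2.2}$$

Here $m\ge-1/4$. Also $h>0$, because $\cos\theta-\beta=\xi/(g+\xi)-\xi/2$.

On $\mathbb C\times\mathbb R$ let

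$$U=\operatorname{diag}(\omega,-1),\qquad B=\operatorname{diag}(1-\mathrm j\sigma,\ \lambda).$$

As real matrices, $U$ is orthogonal and $B$ is $\operatorname{diag}(1,1,\lambda)$ plus a skew-symmetric matrix of norm $|\sigma|$. The *spiral* is the sequence

$$\hat p_i=g^iU^i(1,h),\qquad \hat r_i=\hat p_i-g\beta\,\hat p_{i-1}. \tag{2.3}$$

**Lemma 2.1.** *A step with $y_i=B\hat p_i$ and no other error takes $(\hat r_i,\hat p_i)$ to $(\hat r_{i+1},\hat p_{i+1})$.*

*Proof.* Write $c=\cos\theta$. We have $\hat r_i-\hat r_{i+1}=(I-gU)(I-\beta U^{-1})\hat p_i$. The two diagonal entries of this operator are $(1+g)(1+\beta)=\hat a\lambda$ and

$$1+g\beta-g\omega-\beta\bar\omega=(1-g)(1-\beta)+\tfrac12(g+\beta)\xi-\mathrm j(g-\beta)\sin\theta=\hat a(1-\mathrm j\sigma).$$

For the imaginary part we used $g-\beta=m/(g+\xi)$ and $2\sin\theta=\sqrt{\xi(4-\xi)}$. Hence

$$\hat r_{i+1}=\hat r_i-\hat aB\hat p_i . \tag{2.4}$$

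Next,

$$g^{-2i-1}(\hat r_{i+1},\hat p_i)=c-\beta-(1+\beta)h^2=0,$$

and

$$\begin{aligned}g^{-2i-1}(\hat p_{i+1},\hat aB\hat p_i)&=(1+g\beta)c-g-\beta(2c^2-1)-(1+g)(c-\beta)\\&=(1+c)\big(\beta\xi-g(1-\beta)\big)=0 .\end{aligned}$$

Since $(\hat p_i,B\hat p_i)>0$, the assertion follows from (2.1). □

**Lemma 2.2.** *Let $\sigma\ge0$ and $z>0$, and let $\zeta=\sigma+z$ be small. There is a spiral with this value of $\sigma$, with $\lambda=4/z^2$, and with*

$$\xi=z^2(1+O(\zeta^2)),\qquad \log g=\sigma z-z^2+O(\zeta^4).$$

*Proof.* For $\xi\in[z^2/2,2z^2]$ define $m\ge0$ by the first equation of (2.2). Let $g$ be the positive root of $g(g+\xi-1)=m$. These are continuous functions of $\xi$, and

$$m=\sigma\sqrt\xi+O(\zeta^4),\qquad g=1-\xi+m+O(\zeta^4),\qquad \lambda=\frac4\xi\,(1+O(\zeta^2)).$$

By the intermediate value theorem, $\lambda=4/z^2$ for some $\xi$ in the interval. The estimates follow. □

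## 3. Round-off error analysis of one step

In chapters 3 and 4 we assume that $\delta$ is small and consider an arbitrary admissible run of iscg. From the computed quantities we define, in exact arithmetic,

$$\rho_i=\|r_i\|_-,\qquad s_i=a_ip_i,\qquad t_i=\frac{\|s_i\|_+}{\rho_i},\qquad \ell_i=\frac{\|s_i\|}{\rho_i},\qquad G_i=\frac{\rho_{i+1}}{\rho_i}-1 .$$

Note that $\ell_i\le t_i$. We drop the index $i$ and denote the index $i+1$ by a prime.

Let $D$ be the computed value of $(p,y)$. From (1.4)–(1.6) and (1.8),

$$\|y\|\le2\sqrt\kappa\,\|p\|_+,\qquad D=(p,y)+O(u\|p\|\|y\|)=(1+O(\delta))\|p\|_+^2, \tag{3.1}$$

$$aD=(r,p)+O(u\|r\|\|p\|),\qquad bD=-(r',y)+O(u\|r'\|\|y\|), \tag{3.2}$$

$$r'=r-ay+f_1,\qquad \|f_1\|\le\varepsilon\|r\|+3\varepsilon\|ay\|, \tag{3.3}$$

$$p'=r'+bp+f_2,\qquad \|f_2\|\le\varepsilon\|r'\|+3\varepsilon\|bp\| . \tag{3.4}$$

**Lemma 3.1.** *At every step,*

$$r'=r-As+O(\delta\rho), \tag{3.5}$$

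$$(r',p)=O\big(u(\|r\|+\|ay\|)\|p\|\big)=O(v\rho\|p\|), \tag{3.6}$$

$$G\le-\tfrac12t^2+\eta\ell+\varepsilon\|r\|/\rho+O(\delta t^2+vt). \tag{3.7}$$

*Proof.* By (3.2), $|a|D\le(1+O(v))\rho\|p\|_+$. With (3.1) this gives $t\le2$. Also $\|ay\|\le2\sqrt\kappa\,t\rho$. So (3.3) can be written as $r'=r-As-f$, where $f=Es-f_1$ and

$$\|f\|\le\eta\ell\rho+\varepsilon\|r\|+6vt\rho . \tag{3.8}$$

Since $\|r\|\le\sqrt\kappa\,\rho$, this proves (3.5). Formula (3.6) follows from

$$(r',p)=[(r,p)-aD]+a[D-(p,y)]+(f_1,p).$$

Multiplying the first relation of (3.2) by $a$ gives $(r,s)=\rho^2(t^2+O(\delta t^2+vt))$. Therefore

$$\|r-As\|_-^2=\rho^2-2(r,s)+\|s\|_+^2=\rho^2\big(1-t^2+O(\delta t^2+vt)\big).$$

Now (3.7) follows from $\rho'\le\|r-As\|_-+\|f\|$, the inequality $\sqrt{1+z}\le1+z/2$, and (3.8). □

Call a step *short* if $t\le10\mu$, and *long* otherwise.

**Lemma 3.2.** *Every step satisfies $G\le\Phi+5\mu^2$. A long step satisfies $G\le\Phi-25\mu^2$. A short step satisfies $\rho'=(1+O(\delta))\rho$.*

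*Proof.* By (3.7) and (1.8),

$$G\le-0.4\,t^2+1.05\,\mu t+\mu^2/4 .$$

The right side is at most $\mu^2$ for all $t$, and at most $-29\mu^2$ for $t\ge10\mu$. Moreover $\Phi\ge-4/\kappa\ge-4\mu^2$. This proves the first two assertions. The third follows from (3.5), which gives $|G|\le t+O(\delta)$. □

## 4. The convergence of $r_i$

### 4.1. Introduction

In (3.7) the line search gains $t^2/2$, and the error in the product can cost $\eta\ell$. The bound $\ell\le t$ is too crude to give the right constant.

Two consecutive short steps are nearly parallel in the Euclidean sense and also nearly conjugate. This limits the sum of their Euclidean lengths. The Kantorovich inequality then bounds their joint gain from below.

These relations may fail just after a long step, but the gain of that step covers the loss. This way of treating exceptional steps is adapted from [2, remark 3.3 and theorem 4.2].

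### 4.2. Two steps of iscg

**Lemma 4.1.** *If steps $i$ and $i+1$ are short, then*

$$\|r'\|=O(\sqrt\kappa\,\mu\rho'), \tag{4.1}$$

$$(s',As)=O(\delta\|s\|_+\|s'\|_+), \tag{4.2}$$

$$(r',As')=(1+O(\delta))\|r'\|^2, \tag{4.3}$$

$$\ell+\ell'\le T+O(\delta\mu),\qquad\text{where } T=(t^2+t'^2)^{1/2}. \tag{4.4}$$

*Proof.* Put $w=bp$. From (3.1), (3.2) and (3.4),

$$\|w\|_+=O(\sqrt\kappa\,\|r'\|),\qquad f_2=O(v\|r'\|),\qquad \|p'\|_+=O(\sqrt\kappa\,\|r'\|). \tag{4.5}$$

Step $i$ is short, so $\rho\le2\rho'\le2\|r'\|$. By (3.6) and (4.5),

$$(r',w)=O(v\rho\|w\|)=O(\delta\|r'\|^2).$$

Hence $(r',p')=(1+O(\delta))\|r'\|^2$. The Cauchy–Schwarz inequality and (3.4) now give

$$\|r'\|=O(\|p'\|),\qquad \|w\|=O(\|p'\|). \tag{4.6}$$

Applying (3.1) and (3.2) to step $i+1$, we obtain

$$a'\|p'\|_+^2=(1+O(\delta))\|r'\|^2 . \tag{4.7}$$

Thus $\|r'\|^2=O(\|s'\|_+\|p'\|_+)$. Together with (4.5) and $t'\le10\mu$, this proves (4.1).

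Next,

$$(p',y)=[(r',y)+bD]+b[(p,y)-D]+(f_2,y)=O\big(u(\|r'\|+\|w\|)\|y\|\big).$$

By (4.6), (3.1) and (1.4), it follows that

$$(p',Ap)=O\big(v\|p'\|\|p\|_++\eta\|p'\|\|p\|\big). \tag{4.8}$$

This proves (4.2).

Multiply (4.8) by $b$ and use (4.5) and (4.6). The result is $(p',Aw)=O(\delta\|p'\|^2)$. Also

$$|(p',Af_2)|\le\sqrt\kappa\,\|p'\|_+\|f_2\|=O(\delta\|p'\|_+^2).$$

Since $r'=p'-w-f_2$, we get $(r',Ap')=(1+O(\delta))\|p'\|_+^2$. With (4.7) this proves (4.3).

Finally, write $s'=a'w+e$, where $e=a'(r'+f_2)$. By (4.7) and $\|r'\|\ge\rho'$,

$$\|e\|=O(\|s'\|_+^2/\|r'\|)=O(\mu^2\rho').$$

The vectors $a'w$ and $s$ are both multiples of $p$. Choose the sign for which $a'w$ and $\pm s$ point the same way. Then

$$\|s\|+\|s'\|\le\|s'\pm s\|+2\|e\|\le\|s'\pm s\|_++O(\mu^2\rho').$$

By (4.2) and lemma 3.2, for either sign,

$$\|s'\pm s\|_+=(1+O(\delta))\,T\rho' . \tag{4.9}$$

Since $T=O(\mu)$, this proves (4.4). □

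**Lemma 4.2.** *If steps $i-1$, $i$ and $i+1$ are short, then $G_i+G_{i+1}\le2\Phi+O(\delta\mu^2)$.*

*Proof.* Lemma 4.1 applies to both pairs of consecutive steps. So (4.1) and (4.3) hold both with and without primes. In particular, $\varepsilon\|r\|/\rho$ and $\varepsilon\|r'\|/\rho'$ are $O(v\mu)=O(\delta\mu^2)$. Adding (3.7) for the two steps and using (4.4), we find

$$G+G'\le-\tfrac12T^2+\eta T+O(\delta\mu^2)=2\varphi(T/2)+O(\delta\mu^2). \tag{4.10}$$

If $\gamma\ge4$, then $\Phi$ is the unconstrained maximum of $\varphi$, and the lemma follows.

Let $\gamma<4$. Then $\sqrt\kappa\,\mu\le5$, so (4.1) gives $\|r\|=O(\rho)=O(\|r'\|)$. By (3.5) and (4.3),

$$(r,r')=\|r\|^2-(r,As)+O(\delta\rho\|r\|)=O(\delta\|r'\|^2).$$

Using (3.5) once more,

$$(r',As)=(r',r)-\|r'\|^2+O(\delta\rho\|r'\|)=-(1+O(\delta))\|r'\|^2 .$$

Subtract this from (4.3), and apply (4.9) and (1.7):

$$(2+O(\delta))\|r'\|^2=(r',A(s'-s))\le\|r'\|_+\|s'-s\|_+\le(1+O(\delta))\,T\,\frac{\kappa+1}{2\sqrt\kappa}\,\|r'\|^2 .$$

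Hence $T/2\ge2/\sqrt\kappa-O(\delta\mu)$. On $[0,2/\sqrt\kappa]$ the derivative of $\varphi$ is $O(\mu)$. By (1.9), therefore, $\varphi(T/2)\le\Phi+O(\delta\mu^2)$. Insert this in (4.10). □

### 4.3. The linear convergence of $r_i$

**Theorem 4.3.** *There are absolute constants $\delta_0>0$ and $C$ such that, if $\delta\le\delta_0$, every residual of every admissible run of iscg satisfies*

$$\|A^{-1/2}r_k\|\le2\exp\big(k(\Phi+C\delta\mu^2)\big)\,\|A^{-1/2}r_0\| .$$

*Proof.* Divide the short steps among $0,\dots,k-1$ into maximal blocks of consecutive steps. In each block set the first step aside. Group the others into consecutive pairs, setting the last one aside if necessary. Lemma 4.2 applies to every pair.

At most two steps per block have been set aside. By lemma 3.2 they contribute at most $10\mu^2$ per block to $\sum(G_i-\Phi)$. Each long step contributes at most $-25\mu^2$, and the number of blocks exceeds the number of long steps by at most one. Hence

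$$\sum_{i<k}G_i\le k(\Phi+C\delta\mu^2)+10\mu^2 .$$

Finally, $\rho_k/\rho_0=\prod(1+G_i)\le\exp\sum G_i$, and $e^{10\mu^2}\le2$. □

**Corollary 4.4.** *There is an absolute constant $K$ with the following property. If $C_2\le C_1$ and*

$$\varepsilon C_1\kappa^{3/2}\le2-K\kappa^{-1/2},$$

*then $r_i\to0$ and $p_i\to0$ linearly in every infinite admissible run of iscg.*

*Proof.* The hypotheses give $\mu\le3/\sqrt\kappa$, $\delta\le7/\sqrt\kappa$ and $\sqrt\kappa>K/2$. For large $K$ we therefore have $\delta\le\delta_0$ and

$$\Phi+C\delta\mu^2\le(63C-2K)\kappa^{-3/2}<0 .$$

The assertion on $p_i$ follows from (4.5), whose derivation does not require short steps. □

## 5. The divergence of $r_i$ and $x_i$

### 5.1. Introduction

By lemma 2.1, a spiral with $|\sigma|\le\eta$ is an admissible run of iscg. To obtain examples for cg we must reach a spiral from $p_0=r_0$.

Bollen noted that his local relations can be badly perturbed when the residual drops sharply [2, remark 3.3]. We use this effect. We let cg almost terminate after two steps, and arrange that the remainder lies on the spiral.

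### 5.2. The examples

**Lemma 5.1.** *Consider a spiral with $\theta<\pi/4$ and $|\sigma|\le\eta$, and let $A=\operatorname{diag}(1,1,\lambda)$. There are a number $\tau>0$ and a run with $p_0=r_0$ such that*

$$r_i=\tau\hat r_{i-1},\qquad p_i=\tau\hat p_{i-1},\qquad y_i=Bp_i\qquad(i\ge2).$$

*In this run $\|y_i-Ap_i\|\le\eta\|p_i\|$ for all $i\ge0$, and all other operations are exact.*

*Proof.* Put $\tilde\lambda=1-\sigma\tan\theta$ and $\tilde A=\operatorname{diag}(\tilde\lambda,\tilde\lambda,\lambda)$. Then $\|\tilde A-A\|<\eta$.

The relation $(\hat p_1,B\hat p_0)=0$ reads $\tilde\lambda\cos\theta=\lambda h^2$. Since $0<h^2<\cos\theta$, it shows that $0<\tilde\lambda<\lambda$. It also shows that $(\hat p_1,\tilde A\hat p_0)=0$.

For small $\tau\ge0$ define

$$r_1=\tilde A\hat p_0+\tau\hat r_1,\qquad p_1=\frac{\|r_1\|^2}{(r_1,\hat p_0)}\,\hat p_0,\qquad w=p_1-r_1,$$

$$r_0=p_0=\frac{\|r_1\|^2}{\|w\|^2}\,w,\qquad y_0=\frac{(r_0,\tilde Ar_0)}{\|r_0\|^2}\,(r_0-r_1).$$

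At $\tau=0$ we have $w\ne0$, because $\hat p_0$ is not an eigenvector of $\tilde A$. So these vectors are well defined and continuous near $\tau=0$.

By construction $(r_0,r_1)=0$, $(p_1,y_0)=0$ and $(p_0,y_0)=(r_0,\tilde Ar_0)>0$. By (2.1), step 0 with the product $y_0$ yields $r_1$ and $p_1$.

At $\tau=0$ all these vectors lie in the $\tilde A$-invariant plane $\mathbb R\times\mathbb R$, which is spanned by $r_0$ and $p_1$. The vector $y_0-\tilde Ar_0$ is orthogonal to $r_0$. It is also orthogonal to $p_1$, because $\tilde Ap_1$ is then a multiple of $r_1$. Hence $y_0=\tilde Ar_0$ at $\tau=0$. By continuity we can fix $\tau>0$ with $\|y_0-Ap_0\|<\eta\|p_0\|$.

In step 1 take $y_1=\tilde Ap_1$. Since $(\hat r_1,\hat p_0)=0$ and $(\hat p_1,\tilde A\hat p_0)=0$, description (2.1) gives $r_2=\tau\hat r_1$ and $p_2=\tau\hat p_1$. From then on apply lemma 2.1. □

**Theorem 5.2.** *Let $\kappa\ge8$ and $\varepsilon C_1\kappa^{3/2}\ge2$. For $A=\operatorname{diag}(1,1,\kappa)$, $x_0=0$ and a suitable right-hand side, there is an admissible run of cg in which $\|r_i\|$ and $\|x_i\|$ grow exponentially. Only the products $Ap_i$ are inexact. For $i\ge2$ their errors come from one fixed skew-symmetric matrix.*

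*Proof.* For $g=1$ we have $m=\xi$ and $\lambda=4/\xi$. The choice $\xi=4/\kappa$ gives $\lambda=\kappa$, $\theta<\pi/4$ and

$$\sigma=\frac{2\sqrt{\kappa-1}}{\kappa+2}<\frac2{\sqrt\kappa}\le\eta .$$

At this point $\partial\lambda/\partial\xi\ne0$. By the implicit function theorem there is a nearby pair $(g,\xi)$ with $g>1$ and $\lambda=\kappa$, for which still $|\sigma|<\eta$ and $\theta<\pi/4$.

Apply lemma 5.1 and take $r_0$ as the right-hand side. For $i\ge2$ the norm $\|r_i\|$ is a positive constant times $g^i$, and $B(x_i-x_2)=r_2-r_i$. □

**Theorem 5.3.** *If $\delta$ is small, there are a matrix of order four with condition number $\kappa$ and an admissible run of cg such that*

$$\|A^{-1/2}r_{i+1}\|=g\,\|A^{-1/2}r_i\|>0\quad(i\ge2),\qquad \log g=\Phi+O(\mu^4).$$

*Consequently (1.3) holds for both cg and iscg.*

*Proof.* The maximum in (1.9) is attained at $z=\max(2/\sqrt\kappa,\eta/2)$. Apply lemma 2.2 with this $z$ and with $\sigma=\eta$. Then $1\le\lambda\le\kappa$, the angle $\theta$ is small, and $\log g=\Phi+O(\mu^4)$.

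Use the run of lemma 5.1 for $A=\operatorname{diag}(1,1,\lambda,\kappa)$, with all fourth components zero. Since $U$ is orthogonal and commutes with $\operatorname{diag}(1,1,\lambda)$, the ratio of consecutive norms is $g$. This gives the lower bound in (1.3). The upper bound is theorem 4.3. □

**Remark 5.4.** Theorem 5.3 applies however small $\varepsilon>0$ is, and in particular under (1.1). So even for $p_0=r_0$, Bollen's factor of about $1-2/\kappa$ can be lowered to about $1-4/\kappa$ and no further.

This is a statement about the asymptotic factor. In the example the first two steps reduce the residual greatly, so it does not show that cg needs many steps to reach a moderate tolerance.

### 5.3. The example in machine arithmetic

So far the vector operations and inner products in our examples were exact. We now let a machine perform them, and choose only the values returned for $Ap_i$. We assume that the machine satisfies (1.5) and (1.6), and that every vector can be rounded to a machine vector with relative error at most $\varepsilon$.

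**Theorem 5.5.** *There is an absolute constant $K$ with the following property. Let $\gamma\le4$ and*

$$\chi:=\frac{C_2+1}{C_1}+\frac1\kappa\le\frac1K .$$

*Let $A=\operatorname{diag}(1,1,\kappa)$. On every such machine there are machine vectors $r_0$, $p_0$, and machine vectors $y_i$ obeying (1.4), for which iscg never stops and*

$$\|r_k\|\ge\tfrac12\exp\Big(\frac{2\gamma-4-K\chi}{\kappa}\,k\Big)\|r_0\|\qquad(k\ge0).$$

*In particular, the residuals grow exponentially if $\gamma>2+K\chi/2$.*

*Proof.* We shall fix absolute constants $2\le K_1\le K_2\le K_3\le K$, in this order. Since $v\le4\chi/\kappa$, the last choice makes $K_2v$ as small as we wish. The constants implied by $O$ and $\asymp$ below do not depend on $K_1$, $K_2$ or $K_3$.

*Part I. The reference orbit.* Put $\sigma=\eta-K_3u\kappa$, so that $0\le\sigma\le4/\sqrt\kappa$. Take the spiral of lemma 2.2 with $z=2/\sqrt\kappa$. It has $\lambda=\kappa$ and

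$$\log g=(2\gamma-4)/\kappa-2K_3v+O(\kappa^{-2}). \tag{5.1}$$

Let $q_i$ and $\nu_i$ be the unit vectors along $\hat p_i$ and $\hat r_i$. Put $\psi=\sqrt{1-\beta^2}$ and $\alpha=\hat a/\psi$. Then $\psi\asymp\alpha\asymp\kappa^{-1/2}$, and hence $v\psi\asymp u$. By (2.3), (2.4) and the two orthogonality relations of lemma 2.1,

$$q_{i+1}=\beta q_i+\psi\nu_{i+1},\qquad (\nu_{i+1},q_i)=0,\qquad (\nu_i,q_{i+1})=g\psi,\qquad \nu_i-g\nu_{i+1}=\alpha Bq_i . \tag{5.2}$$

In particular, $(\nu_i,q_i)=\psi$ and $q_{i+1}-q_i=O(\psi)$.

We maintain, with numbers $R_i>0$, the conditions

$$\Big\|\frac{p_i}{\|p_i\|}-q_i\Big\|\le K_1u, \tag{5.3}$$

$$r_i=R_i(\nu_i+e_i),\qquad \|e_i\|\le K_2v,\qquad |(e_i,q_i)|\le K_2u . \tag{5.4}$$

They hold for $i=0$, with $R_0=1$, if $p_0$ and $r_0$ are the rounded values of $q_0$ and $\nu_0$.

*Part II. The choice of $y_i$.* Assume (5.3) and (5.4), and put $\bar p=p_i/\|p_i\|$. Write

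$$q_{i+1}=\beta^*\bar p+\psi^*\nu^*,$$

where $\nu^*$ is a unit vector orthogonal to $\bar p$ and $\psi^*>0$. By (5.2) and (5.3), $\psi^*\nu^*=\psi\nu_{i+1}+O(K_1u)$. Therefore

$$\psi^*=\psi(1+O(K_1v)),\qquad \nu^*=\nu_{i+1}+O(K_1v),\qquad \beta^*\asymp1 .$$

Define $R_{i+1}=(r_i,q_{i+1})/\psi^*$ and $d=r_i-R_{i+1}\nu^*$, so that $(d,q_{i+1})=0$. Since $(e_i,q_{i+1})=O(K_2u)$, the relations (5.2) give

$$R_{i+1}=gR_i(1+O(K_2v)), \tag{5.5}$$

$$d/R_i=\alpha Bq_i+O(K_2v)=\alpha B\bar p+O(K_2v).$$

Let $y_i$ be the rounded value of $\|p_i\|\,d/(\alpha R_i)$. Then

$$\|y_i-Bp_i\|=O(K_2u\kappa)\|p_i\| .$$

If $K_3$ is a sufficiently large multiple of $K_2$, then $y_i$ obeys (1.4).

*Part III. The machine step.* The bounds (1.5) and (1.6) are homogeneous. In estimating the step we may therefore rescale so that $R_i=1$, $p_i=\bar p$ and $y_i=d+O(\varepsilon)$.

The vectors $r_i$ and $d$ are $O(1)$, and $(r_i,\bar p)=(d,\bar p)\asymp\psi$. The numerator and denominator of $a_i$ are computed with errors $O(u)$. Hence $a_i=1+O(v)$ and

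$$r_{i+1}=R_{i+1}\nu^*+O(v),\qquad (r_{i+1},\bar p)=O(u). \tag{5.6}$$

The second estimate is the first form of (3.6).

Put $b^*=R_{i+1}\beta^*/\psi^*$, so that $b^*\asymp1/\psi$. The vector

$$R_{i+1}\nu^*+b^*\bar p=(R_{i+1}/\psi^*)\,q_{i+1}$$

is orthogonal to $d$. Thus $-(R_{i+1}\nu^*,d)=b^*(\bar p,d)\asymp1$. By (5.6), it follows that $b_i=b^*(1+O(v))$ and

$$p_{i+1}=\frac{b_iR_{i+1}}{b^*\psi^*}\,q_{i+1}+O(v).$$

The coefficient of $q_{i+1}$ is $\asymp1/\psi$. So the direction of $p_{i+1}$ differs from $q_{i+1}$ by $O(v\psi)=O(u)$. This fixes $K_1$ and proves (5.3) for $i+1$.

By (5.6), $e_{i+1}=O(K_1v)$. By (5.2), (5.3) and (5.6),

$$(e_{i+1},q_i)=(r_{i+1},q_i)/R_{i+1}=O(K_1u).$$

Hence $(e_{i+1},q_{i+1})=O(K_1u)$. This fixes $K_2$ and proves (5.4) for $i+1$.

The theorem now follows from (5.1), (5.4), (5.5) and $v\le4\chi/\kappa$. □

**Remark 5.6.** The example can be embedded in any order $n\ge3$. For the values $C_1=n^{3/2}$ and $C_2=n$ quoted in [2], the number $\chi$ tends to zero as $n$ and $\kappa$ grow.

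In all the examples of this chapter, the errors in $Ap_i$ are selected within the bound (1.4). We do not claim that a particular summation routine produces them. The examples show that a better theorem must assume more about the product than (1.4).

## 6. Final comments

### 6.1. Comparison with the gradient method

The gradient method with recursive residuals takes $p_i=r_i$ at every step. Let $\delta$ be small. Lemma 3.1 still applies, and $a=(1+O(\delta))\|r\|^2/\|r\|_+^2$. This gives

$$\ell=O(t^2),\qquad \|r\|/\rho=O(\sqrt\kappa\,t),\qquad t\ge(2-O(\delta))/\sqrt\kappa,$$

where the last inequality uses (1.7). All terms of (3.7) after the first are therefore $O(\delta t^2)$, and

$$G\le-(2-O(\delta))/\kappa .$$

So the gradient method converges for all admissible errors whenever $\delta$ is small. By theorem 5.2, cg can diverge in this range as soon as $\gamma\ge2$. In exact arithmetic a cg step is at least as good as a steepest descent step from the same point. Under the error bounds of section 1.3 this comparison fails, even when $\varepsilon\kappa$ is small.

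### 6.2. Other formulas for the coefficients

In the runs of section 5.2 we have $(r_i,p_i)=\|r_i\|^2$ and $b_i=(r_{i+1},r_{i+1}-r_i)/\|r_i\|^2$. The examples of theorems 5.2 and 5.3 therefore apply also to the Polak–Ribière coefficient, and to the unpreconditioned flexible conjugate gradient method [13] with one stored direction.

The usual formulas of Hestenes and Stiefel are

$$a_i=N_i/(p_i,y_i),\qquad b_i=N_{i+1}/N_i,\qquad N_i=(r_i,r_i), \tag{6.1}$$

where each $N_i$ is computed once. Bollen left these aside [2, remarks 2.2 and 2.8]. His convergence theorem does not extend to them, even for $\kappa=1$ and ordinary rounding.

**Theorem 6.1.** *Consider binary arithmetic with rounding to nearest (ties to even), $\varepsilon\le2^{-24}$ and an unbounded exponent range. Let $A=I$ be of order 1025. There are a machine vector $r_0=p_0$ and an order of summation for each inner product such that the algorithm with (6.1) never stops, and $\|r_i\|$ is positive and nondecreasing for $i\ge1/(45\varepsilon)$.*

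*Proof.* Let $s$ be the power of two with $s^2\in\{\varepsilon/8,\varepsilon/4\}$, and take $r_0=(1,s,\dots,s)$. Rounding commutes with multiplication by $s$. Hence $r_i=\varrho_ir_0$ and $p_i=\pi_ir_0$ for machine numbers $\varrho_i$ and $\pi_i$.

Each inner product consists of one large term and 1024 equal small terms. A small term added after the large one leaves the partial sum unchanged.

In $(p_i,y_i)$ put the large term first. In $N_i$ put $m_i$ small terms before it, where $m_i\in\{512,1024\}$. Let $\langle k\rangle$ denote a product of at most $k$ factors $(1+\vartheta)^{\pm1}$ with $|\vartheta|\le\varepsilon$. The computed values are

$$fl((p_i,y_i))=\pi_i^2\langle1\rangle,\qquad N_i=\varrho_i^2(1+m_is^2)\langle3\rangle,\qquad 64\varepsilon\le m_is^2\le256\varepsilon .$$

Suppose that $\varrho_i\pi_i\ne0$ and that $w_i:=\varrho_i\pi_i/N_i\le1-50\varepsilon$. This holds for $i=0$. Then

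$$\varrho_{i+1}=fl\big(\varrho_i-\varrho_i\langle3\rangle/w_i\big)\ne0 . \tag{6.2}$$

The two choices of $m_{i+1}$ give values of $N_{i+1}$ whose ratio exceeds $1+50\varepsilon$. They therefore give different values of $fl(b_i\pi_i)$. Choose one for which $\pi_{i+1}\neq0$. From

$$\pi_{i+1}=\big(\varrho_{i+1}+\pi_iN_{i+1}\langle2\rangle/N_i\big)\langle1\rangle$$

we obtain

$$w_{i+1}=\frac{\langle4\rangle}{1+m_{i+1}s^2}+w_i\langle4\rangle-\langle7\rangle\le w_i+5\varepsilon|w_i|-50\varepsilon .$$

A positive $w_i$ thus decreases by at least $45\varepsilon$, and a negative one stays negative. So the induction continues indefinitely, and $w_i<0$ for $i\ge1/(45\varepsilon)$. For these $i$, formula (6.2) and the monotonicity of rounding give $|\varrho_{i+1}|\ge|\varrho_i|$. □

Like the theorem it is compared with, theorem 6.1 relies on the absence of underflow. It concerns the limit of $r_i$, and says nothing about the behaviour at practical tolerances.
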